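# Collapse That Outlives the Schedule: Critical Times and Area Laws for Interpolated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally Adaptive Interpolated Distillation (TAID) trains a student on a mixture of its own logits and the teacher's, while the teacher's weight $t$ rises to one. Its guarantee against mode collapse was proved for a regression proxy. We ask whether the actual softmax objective drops modes early in the schedule, and whether the rest of the schedule brings them back. For every finite student with logits linear in its parameters, one number $W$, the *gap ratio*, answers both questions. Optimal students can drop a mode exactly when $t\le 1-1/W$. For repeated refitting, we find the best power-law guarantee under every schedule, and an area law that decides whether collapse survives. For a linear schedule, the threshold is $W(1-t_{\rm start})=e$. We prove a second area law for gradient flow in a Gaussian model. There, a linear schedule with a cosine learning rate drives the student of a 99%-confident teacher toward a deterministic model as training lengthens, although the schedule reaches $t=1$. A linearly decaying learning rate avoids this for every confidence level.

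## 1 Introduction

**Interpolated distillation lets a student teach itself.** To bridge the capacity gap between two language models, TAID (Shing et al., 2025) builds an intermediate teacher. Its logits combine the teacher's, with weight $t$, and the detached student's, with weight $1-t$. A token that the student underweights is therefore also underweighted in its next target.

**The known guarantee concerns a proxy.** Shing et al. show that this feedback does not shrink a least-squares predictor to zero when the teacher's signal is strong enough. Their proxy interpolates labels and can fit them almost exactly. TAID interpolates logits, and is meant for students that cannot fit their teacher.

**Does the end of the schedule repair its beginning?** At $t=1$ the objective is the forward KL divergence, which is infinite if a mode is dropped. One might expect a slow approach to $t=1$ to undo any earlier damage. We show that a slower schedule can instead deepen the final collapse, and we determine when it does.

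We make the following contributions.

- We introduce the gap ratio $W$ (Section 3). It gives the optimal tail exponent of ordinary distillation and the exact critical time of TAID (Section 4.1).
- We solve the worst case of the refitting recursion, with matching upper and lower bounds (Section 4.2).
- We characterize the pairs of interpolation and learning-rate schedules under which gradient flow avoids collapse in a Gaussian model (Section 4.3).
- We show that $W$ is large for standard students with a capacity gap (Section 6).

## 2 Preliminaries

**Problem setting.** Let $\mathcal X$ be a set of $M$ contexts, $\mathcal Y$ a finite vocabulary, and $\Omega=\mathcal X\times\mathcal Y$. A *model* is a nonnegative array on $\Omega$ whose rows, indexed by contexts, sum to one. We write $p(A)=\sum_{\omega\in A}p(\omega)$ and use $\propto$ for row-wise normalization.

Fix a positive initial student $q_0$ and a linear space $\mathcal H\subseteq\mathbb R^\Omega$ that properly contains the functions of $x$ alone. The student class $\mathcal Q$ is the closure of $\{q\propto q_0e^f:f\in\mathcal H\}$. This covers linear probes, linearized networks, and a fixed low-rank head with a free hidden state.

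**Interpolated distillation.** For a teacher $p$, the intermediate teacher is $r_t(q)\propto p^tq^{1-t}$. TAID descends $\sum_x\mathrm{KL}(r_t(q)_x\|q_x)$ with $r_t(q)$ detached. For $t<1$, its gradient equals that of the Rényi objective

$$R_t(q)=-\frac1{1-t}\sum_x\log\sum_y p(x,y)^tq(x,y)^{1-t}.$$

Ordinary distillation from a target $r$ returns $\Pi r=\arg\min_{q\in\mathcal Q}\sum_x\mathrm{KL}(r_x\|q_x)$. The softmax counterpart of the recursion in Shing et al. (2025, Algorithm 2) is

$$q_{n+1}=\Pi\, r_{t_n}(q_n),\qquad n=0,\dots,T-1.\tag{1}$$

**Mode collapse.** A mode collapses when $q(\omega)$ vanishes, or tends to zero, while $p(\omega)$ stays bounded away from zero.

## 3 Proposed measure: the gap ratio

A student of limited capacity may be unable to suppress one token without suppressing another much more. We measure this coupling.

**Definition 3.1 (Pattern).** A set $F\subseteq\Omega$ is a *pattern* if it is the set of row-wise maximizers of some $f\in\mathcal H$. Equivalently, it is the zero set of a nonnegative $h\in\mathcal H$ with a zero in every row.

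**Definition 3.2 (Gap Ratio and Critical Time).** The *gap ratio* is the least $W\ge1$ such that every pattern $F$ admits $u_F\in\mathcal H$ with

$$u_F=0\text{ on }F,\qquad 1\le u_F\le W\text{ on }F^c.$$

The *critical time* is $t_c=1-1/W$.

There are finitely many patterns, so $W$ is finite. It depends on neither the teacher nor the initialization. A student with no capacity gap, $\mathcal H=\mathbb R^\Omega$, has $W=1$ and $t_c=0$.

## 4 Theoretical analysis

Appendices A and B give the formal statements and proofs.

### 4.1 The critical time

**Theorem 4.1 (Critical Time (Informally)).** *Ordinary distillation guarantees $q(\omega)\gtrsim p(\omega)^W$. For $t>t_c$, minimizers of $R_t$ satisfy $q(\omega)\gtrsim p(\omega)^{t/(t-t_c)}$. Both exponents are optimal. For $0<t\le t_c$, some teacher has a mode to which the unique minimizer assigns probability zero.*

The mechanism is a feedback loop. Fitting can multiply a token's surprisal by $W$, and interpolation passes a fraction $1-t$ of it to the next target. The gain of the loop is $W(1-t)$.

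### 4.2 An area law for refitting

**Theorem 4.2 (Survival of Collapse (Informally)).** *Run (1) with $t_n=\tau(n/T)$ for a nondecreasing schedule $\tau$, and put*

$$A=\int_0^1\log\big(W(1-\tau(s))\big)\,ds.$$

*If $A<0$, no mode of the final student collapses as $T\to\infty$. If $A>0$, a mode of some fixed teacher ends with probability $\exp(-e^{AT+o(T)})$, and no teacher does worse.*

For the linear schedule, $A>0$ means $W(1-t_{\rm start})>e$. The extremal teacher has zero entries, as top-$k$ teachers do. If teacher probabilities are instead bounded below by $\epsilon$, the number of refits needed above this threshold is asymptotic to $W(1-t_{\rm start})\log\log(1/\epsilon)$.

Logit interpolation is the cause. With the target $t_np+(1-t_n)q_n$, Theorem 4.1 gives $q_{n+1}\gtrsim(t_np)^W$ at every step.

### 4.3 An area law for gradient flow

Collapse needs neither exact refitting nor zeros in the teacher. Take Gaussian contexts and a logistic student. Let the teacher give probability $1-\eta$ to the label chosen by a halfspace and $\eta$ to the other. Train for time $T$ with learning-rate profile $\gamma$ and a schedule $\tau$ that ends at $1$.

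**Theorem 4.3 (Safe Schedules (Informally)).** *As $T\to\infty$, the final student avoids collapse for every $\eta\in(0,1/2)$ if and only if*

$$\int_0^1\frac{\gamma(s)}{(1-\tau(s))^2}\,ds=\infty.$$

*In that case it converges to the student of ordinary distillation. Otherwise, for small $\eta$, its weight norm grows like $T^{1/3}$ and it loses the minority label in almost every context.*

With linear $\tau$, constant and linearly decaying learning rates pass this test. Cosine decay, the profile in the experiments of Shing et al., fails it. At their value $t_{\rm start}=0.4$, collapse already occurs for $\eta=0.01$.

## 5 Related works

**Theory of distillation.** Mobahi et al. (2020), Borup & Andersen (2021), and Shing et al. (2025) analyze repeated distillation in kernel regression. Our results do not contradict theirs, but show that non-collapse does not transfer to logit interpolation. Shin et al. (2025) identify TAID's target as a geometric mean and prove optimality when zero divergence is attainable. Zucchet & Linderman (2026) study entropy in a linear softmax student and observe abrupt transitions along the Jensen–Shannon family. Fogliani et al. (2026) analyze temperature annealing for Gaussian mixtures. In contrast, we locate the transition for every finite linear student and follow it through the schedule.

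**Rényi projections.** The gradient identity of Section 2 and iteration (1) at fixed $t$ are known in variational inference (Minka, 2005; Guilmeau et al., 2022). For products of $m$ distributions, the threshold $1-1/m$ appears in Lapidoth & Pfister (2019) for $m=2$, and as a condition in tensor Perron–Frobenius theory (Friedland et al., 2013). Theorem 4.1 gives the collapse threshold for all finite log-linear families.

**Boundary behavior of maximum likelihood.** Straszak & Vishnoi (2019) bound maximum-entropy parameters through facet complexity. Boniface et al. (2024) compute orders of vanishing of likelihood critical points under conditions on the model and data. We determine the optimal exponent over all data for every model. The gap ratio is related to the facial distance (Peña & Rodríguez, 2019) and to circuit imbalance. The planar argument in Appendix C follows the rank-two bound for the latter (Dadush et al., 2025).

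**Slowly varying dynamics.** Balancing expansion against later contraction is the idea behind delayed bifurcation (Neishtadt, 1987). Cube-root time scaling is known for learning sharply peaked targets (Liu et al., 2026). In our setting the target is soft and its best fit is finite, so the growth comes from the interpolation.

## 6 Application to standard students

**Proposition 6.1.**

1. *(Parallel prediction.) If $M=1$, $\mathcal Y=\{0,1\}^m$, and $\mathcal H$ consists of the affine functions, then $W=m$.*
2. *(Softmax bottleneck.) If $M=1$, $\mathcal H\ne\mathbb R^{\mathcal Y}$, and every nonempty set of at most $k$ tokens is a pattern, where $k\ge1$, then $W\ge k+1$.*
3. *(Linear probe.) Let the trainable logits be $\langle\theta_y,\psi(x)\rangle$ with $\psi(x)\in\mathbb R^d$. If $M>d\ge2$ and any $d$ of the feature vectors are independent, then $W>M/5$.*

Appendix C gives the proof. A bottlenecked head that can single out any four or fewer tokens has $W\ge5>e/0.6$. It is above the threshold of Theorem 4.2 whenever $t_{\rm start}\le0.4$. A generic underparameterized probe has $t_c>1-5/M$.

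**A solvable example.** In case 1, let $q_0$ be uniform, and let the teacher be supported on $0^m$ and $1^m$ with log-odds $\lambda$. Since $\Pi$ matches the bit marginals, the student's log-odds between these strings obey

$$z_{n+1}=m\big(t_n\lambda+(1-t_n)z_n\big).$$

Take $m=4$, teacher probabilities $0.51$ and $0.49$, and $t_n=n/30$. Then $z_{30}\ge\lambda\,28!\,(4/30)^{29}>500$. The 49% string ends with probability below $e^{-500}$. Ordinary distillation gives it $0.49^4\approx0.058$.

## 7 Conclusion

A capacity gap gives logit interpolation a collapsing phase, and an integral over the schedule decides whether the collapse lasts. The analysis suggests interpolating probabilities, or reserving enough learning rate for $t$ near one.

Our results have limits. The refitting theorems are worst-case over teachers, with student-dependent constants, and one exact refit at $t=1$ erases the history of (1). The flow theorem treats one model and does not cover AdamW. The area laws concern prescribed schedules. Nonlinear students and TAID's loss-driven schedule remain open.

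## A Theoretical analysis of linear students

### A.1 Analysis model

We use two standard facts about closed exponential families (Barndorff-Nielsen, 1978; Rauh, 2009), applied to the joint distribution $r/M$ on $\Omega$.

- **(F1)** $\Pi r$ is the unique $q\in\mathcal Q$ with $\langle q,h\rangle=\langle r,h\rangle$ for all $h\in\mathcal H$. The map $\Pi$ is continuous and sends positive models to positive models.
- **(F2)** $q\in\mathcal Q$ if and only if $q\propto q_0e^f\mathbf 1_G$ for some $f\in\mathcal H$ and some pattern $G$.

Put $\beta=\min q_0$ and $C=W|\Omega|/\beta^2$. By Hölder's inequality, the normalizers of $r_t(q)$ are at most one, so $r_t(q)\ge p^tq^{1-t}$.

### A.2 Formal theoretical statements

**Theorem A.1.** *Every model $r$ satisfies $(\Pi r)(\omega)\ge(r(\omega)/C)^W$ for all $\omega$.*

**Theorem A.2.** *Let $0<t<1$.*

*(a) If $t>t_c$, every minimizer of $R_t$ on $\mathcal Q$ satisfies $q(\omega)\ge(p(\omega)^t/C)^{1/(t-t_c)}$. No smaller exponent of $p(\omega)$ holds for all teachers, with any constant.*

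*(b) If $t\le t_c$, there are $p$ and $\omega$ for which the minimizer is unique and $q(\omega)=0<p(\omega)$.*

**Theorem A.3.** *Fix $t_0,\dots,t_{T-1}\in(0,1]$ and define*

$$\Gamma_0=0,\qquad \Gamma_{n+1}=W\big(t_n+(1-t_n)\Gamma_n\big).$$

*There is $c>0$ such that (1) gives $q_T(\omega)\ge c\,p(\omega)^{\Gamma_T}$ for all $p$ and $\omega$. No smaller exponent holds, even for positive teachers.*

The case $T=1$, $t_0=1$ shows that the exponent in Theorem A.1 is optimal.

For the area law, let $\tau:[0,1)\to(0,1)$ be nondecreasing with $\log(1-\tau)$ integrable, and set $t_n=\tau(n/T)$. Let $A_+$ and $A_-$ be the integrals of the positive and negative parts of $\log(W(1-\tau))$. Let the floors $\epsilon_T\ge0$ satisfy $T^{-1}\log\log(1/\epsilon_T)\to\kappa\in(0,\infty]$, where $\epsilon_T=0$ gives $\kappa=\infty$. Define

$$D_T=\sup\{\log(1/q_T(\omega)):\ p\ge\epsilon_T\text{ on }\Omega,\ p(\omega)\ge\eta\}.$$

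**Theorem A.4.** *If $\min(A_+,\kappa)<A_-$, then $D_T=O(1)$ for every fixed $\eta\in(0,1)$. If $\min(A_+,\kappa)>A_-$, then for every sufficiently small fixed $\eta>0$,*

$$\frac1T\log D_T\to\min(A_+,\kappa)-A_-.$$

*When $\epsilon_T=0$, one teacher attains this rate for all large $T$.*

For the linear schedule from $t_{\rm start}>0$, put $w=W(1-t_{\rm start})$. Then $A_+-A_-=\log w-1$, and $A_-=1/w$ when $w\ge1$. This gives the two thresholds of Section 4.2.

### A.3 Proofs

**Lemma A.5.**

*(a) For every model $r$ and pattern $G$, we have $r(G^c)/W\le(\Pi r)(G^c)\le W\,r(G^c)$.*

*(b) Let $h\in\mathcal H$ be nonnegative with a zero in every row, and let $a>0$. If $\omega$ lies in every pattern containing $\{h\le a\}$, then $h(\omega)\le Wa$.*

*(c) There are a pattern $F$, a point $\omega_*\notin F$, a vector $\mu\ge0$ on $F^c$ of total mass $W$, and a real vector $\nu$ on $F$, such that*

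$$f(\omega_*)=\langle\mu+\nu,f\rangle\quad\text{for all }f\in\mathcal H.\tag{2}$$

*Proof.* (a) By (F1), $\langle\Pi r,u_G\rangle=\langle r,u_G\rangle$. Now use $\mathbf 1_{G^c}\le u_G\le W\mathbf 1_{G^c}$.

(b) Rescale so that $a=1$, and put $Z=\{h\le1\}$. Consider the linear program

$$\max\ g(\omega)\quad\text{over }g\in\mathcal H\text{ with }g\ge0,\quad g=0\text{ on }\{h=0\},\quad g\le1\text{ on }Z.$$

The point $h$ is feasible. If the program were unbounded, some $g\ge0$ in $\mathcal H$ would vanish on $Z$ and be positive at $\omega$. Its zero set would be a pattern containing $Z$ but not $\omega$, which is excluded.

Let $g$ be optimal, with value $K\ge h(\omega)$. Then $F=\{g=0\}$ is a pattern. Duality and complementary slackness give $f(\omega)=\langle\mu+\nu,f\rangle$ on $\mathcal H$, with $\mu\ge0$ supported on $\{g=1\}$ and $\nu$ supported on $F$. Taking $f=g$ shows that $\mu$ has mass $K$. Taking $f=u_F$ gives $K\le u_F(\omega)\le W$.

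(c) Call $h\in\mathcal H$ admissible for a pattern if it vanishes on the pattern and is at least $1$ elsewhere. By minimality of $W$, some pattern $F_0\ne\Omega$ has $\max h\ge W$ for all admissible $h$. Choose an admissible $h$ with the least sum.

If a pattern $G\ne\Omega$ contained $\{h\le1\}$, then $h-\delta u_G$ would be admissible for small $\delta>0$ and have a smaller sum. Hence every $\omega$ meets the hypothesis of (b) with $a=1$. At a maximizer $\omega_*$ of $h$, the program has value $K=W$, and its dual solution gives (2). ∎

**Lemma A.6.** *Let $q\in\mathcal Q$ be positive and $0<b\le1$. If $q(G^c)\ge b$ for every pattern $G$ omitting $\omega$, then $q(\omega)\ge(\beta^2b/|\Omega|)^W$.*

*Proof.* Write $q\propto q_0e^{-h}$, where $h\in\mathcal H$ is nonnegative with a zero in every row. The normalizers lie in $[\beta,1]$, so $\beta e^{-h}\le q\le e^{-h}/\beta$. Set $a=\log(|\Omega|/(\beta b))$. Any pattern $G\supseteq\{h\le a\}$ has $q(G^c)<b$, and so contains $\omega$. Lemma A.5(b) gives $q(\omega)\ge\beta e^{-Wa}$, which implies the claim. ∎

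*Proof of Theorem A.1.* For positive $r$, Lemma A.5(a) lets us apply Lemma A.6 to $\Pi r$ with $b=r(\omega)/W$. The general case follows by continuity. ∎

**Extremal teachers.** From now on, fix $F$ and $\omega_*$ as in Lemma A.5(c). Applying (2) to $\log(q/q_0)\in\mathcal H$ gives a constant $C_0$ such that

$$q(\omega_*)\le C_0\,q(F^c)^W\quad\text{whenever }q\in\mathcal Q\text{ and }q>\beta/3\text{ on }F.\tag{3}$$

This holds first for positive $q$, and then in general by taking limits.

For $0\le\epsilon\le\eta\le1/(2|\mathcal Y|)$, let $p^{\eta,\epsilon}$ put mass $\eta$ on $\omega_*$ and mass $\epsilon$ on each other point of $F^c$. In each row, it spreads the remaining mass over $F$ in proportion to $q_0$. Thus $p^{\eta,\epsilon}\ge\beta/2$ on $F$, and $\bar p:=p^{0,0}$ lies in $\mathcal Q$.

*Proof of Theorem A.2.* Let $t>t_c$, so that $W(1-t)<1$. Let $q\propto q_0e^f\mathbf 1_G$ be a minimizer, and consider $q^\delta\propto q_0e^f\delta^{u_G}$ as $\delta\downarrow0$. On $G$ it equals $(1-O(\delta))q$, and off $G$ it is at least $c\delta^W$. If $p(G^c)>0$, then

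$$R_t(q^\delta)\le R_t(q)+O(\delta)-c'\delta^{W(1-t)}<R_t(q)$$

for small $\delta$, a contradiction. So $q>0$ wherever $p>0$.

Differentiating $R_t$ along the tilts of $q$ by $h\in\mathcal H$ gives $\langle q-r_t(q),h\rangle=0$, so $q=\Pi r_t(q)$. Theorem A.1 yields $q^{1/W}\ge p^tq^{1-t}/C$, which is the bound in (a).

Now let $t\in(0,1)$ be arbitrary, and write $R^\eta$ for the objective with teacher $p^{\eta,0}$. The function $e^{-(1-t)R^\eta(q)}$ is jointly continuous, and at $\eta=0$ its only maximizer is $\bar p$. By compactness, all minimizers tend to $\bar p$ as $\eta\to0$. Near $\bar p$, inequality (3) applies, $q(F^c)\le1$, and the row sums in $R^\eta$ are bounded below.

For $t>t_c$, minimizers therefore satisfy, by (3) and Lemma A.5(a),

$$0<q(\omega_*)\le C_0\big(W\,r_t(q)(F^c)\big)^W=O\big((\eta^tq(\omega_*)^{1-t})^W\big).$$

So $q(\omega_*)=O(\eta^{t/(t-t_c)})$, which completes (a).

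For (b), Hölder's inequality bounds each row sum $\sum_y\bar p^{\,t}q^{1-t}$ by that row's $q$-mass on $F$, raised to the power $1-t$. Hence $R^0(q)\ge q(F^c)$. Only the row of $\omega_*$ depends on $\eta$, and near $\bar p$,

$$R^\eta(q)-R^\eta(\bar p)=R^0(q)-\tfrac1{1-t}\log\big(1+O(\eta^tq(\omega_*)^{1-t})\big).$$

Since $W(1-t)\ge1$, inequality (3) gives $q(\omega_*)^{1-t}=O(q(F^c))$. The difference is thus at least $(1-O(\eta^t))R^0(q)$. For small $\eta>0$, the unique minimizer is $\bar p$, which vanishes at $\omega_*$. ∎

**Lemma A.7.** *Fix $t_{\min}>0$. There are $\eta_0>0$ and $C_1$ with the following property. Run (1) with all $t_n\ge t_{\min}$ and teacher $p^{\eta,\epsilon}$, where $0<\eta\le\eta_0$. Then $\ell_n=\log(1/q_n(\omega_*))$ satisfies*

$$\ell_{n+1}\ge W\min\Big\{t_n\log\tfrac1\eta+(1-t_n)\ell_n,\ \ t_{\min}\log\tfrac1\epsilon\Big\}-C_1.\tag{4}$$

*Proof.* Let $\mathrm{osc}(q)$ be the largest difference of $\log(q/q_0)$ between two points of $F$ in the same row. Call $q$ *balanced* if $q>\beta/3$ on $F$ and $\mathrm{osc}(q)<1$. This is an open condition, and $q_0$ satisfies it.

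Let $\mathcal K$ be the set of students with support $F$ and $\mathrm{osc}\le1-t_{\min}$. Such a student has $q/q_0\ge1$ somewhere in each row, so $q\ge\beta/e$ on $F$. Thus $\mathcal K$ is compact, and its members are balanced and fixed by $\Pi$. By continuity, there is $\delta>0$ such that $\Pi r$ is balanced whenever $r$ is within $\ell_1$-distance $\delta$ of $\mathcal K$.

Suppose $q_n\propto q_0e^f\mathbf 1_G$ is balanced, and let $r=r_{t_n}(q_n)$. The normalizers of $r$ are at least $\beta/3$, so

$$r(F^c)\le\frac{3|\Omega|}\beta\max\{\eta^{t_n}q_n(\omega_*)^{1-t_n},\epsilon^{t_{\min}}\}\le\frac{3|\Omega|}\beta\eta^{t_{\min}}.$$

The renormalized restriction of $r$ to $F$ is proportional to $q_0e^{(1-t_n)f}\mathbf 1_F$. It lies in $\mathcal K$, at distance $2r(F^c)$ from $r$. For small $\eta_0$, induction shows that every $q_n$ is balanced. Then (3) and Lemma A.5(a) give $q_{n+1}(\omega_*)\le C_0(W\,r(F^c))^W$, which is (4). ∎

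*Proof of Theorem A.3.* For any teacher with $p(\omega)>0$, Theorem A.1 shows that $\ell_n=\log(1/q_n(\omega))$ satisfies

$$\ell_{n+1}\le W\Big(t_n\log\tfrac1{p(\omega)}+(1-t_n)\ell_n+\log C\Big).\tag{5}$$

In particular, (1) is well defined. Induction gives $\ell_n\le\Gamma_n\log(1/p(\omega))+O(1)$.

Conversely, take the positive teacher $p^{\eta,\epsilon}$ with $\epsilon=\eta^K$, for a large constant $K$. By the bound just proved, the first term attains the minimum in (4) for all $n<T$. Hence $\ell_T\ge\Gamma_T\log(1/\eta)-O(1)$ as $\eta\to0$. ∎

*Proof of Theorem A.4.* Put $t_{\min}=\tau(0)$ and $a_n=W(1-t_n)$. The $a_n$ are nonincreasing. Let $N$ count those that are at least $1$. Riemann sums of monotone integrable functions converge, so

$$P_+:=\prod_{n<N}a_n=e^{TA_++o(T)},\qquad P_-:=\prod_{N\le n<T}a_n=e^{-TA_-+o(T)}.$$

*Upper bound.* By (5), $\ell_{n+1}\le a_n\ell_n+c$ with $c=W\log(C/\eta)$. Hence $\ell_N\le P_+(\ell_0+cT)$.

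If $\epsilon_T>0$, also put $b=\min\{\beta,\epsilon_TW^{-1/t_{\min}}\}$. For each pattern $G\ne\Omega$, Lemma A.5(a) and subadditivity of $z\mapsto z^{1-t_n}$ give

$$q_{n+1}(G^c)\ge\epsilon_T^{t_n}\,q_n(G^c)^{1-t_n}/W.$$

By induction, $q_n(G^c)\ge b$ for all $n$. Lemma A.6 then gives $\ell_N\le W\log(1/\epsilon_T)+O(1)$. Together, the two bounds show $\ell_N\le e^{T\min(A_+,\kappa)+o(T)}$. Finally,

$$\ell_T\le P_-\ell_N+c\sum_{n=N}^{T-1}\prod_{n<j<T}a_j.$$

The sum is at most $T$. If $A_->0$, there is $\delta>0$ with $a_j\le1-\delta$ for $j\ge(1-\delta)T$, and the sum is $O(1)$. This proves both upper bounds.

*Lower bound.* Suppose $\min(A_+,\kappa)>A_-$, so that $N\ge1$. Fix $\eta\le\eta_0$ with $Wt_{\min}\log(1/\eta)\ge C_1+1$. For large $T$, the teacher $p^{\eta,\epsilon_T}$ is allowed in the definition of $D_T$. With $E=Wt_{\min}\log(1/\epsilon_T)-C_1\in[1,\infty]$, inequality (4) gives

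$$\ell_{n+1}\ge\min\{a_n\ell_n+1,E\}.$$

Thus $\ell_1\ge1$, then $\ell_N\ge\min\{P_+/W,E\}$, and finally $\ell_T\ge P_-\min\{P_+/W,E\}$. Since $T^{-1}\log E\to\kappa$, this matches the upper bound. ∎

## B Theoretical analysis of gradient flow

### B.1 Analysis model

Let $x\sim N(0,I_d)$ and $y\in\{\pm1\}$. Let $\sigma$ be the logistic function and $\theta^*$ a unit vector. The teacher gives probability $1-\eta=\sigma(\lambda)$, with $\lambda>0$, to the label $\mathrm{sign}\langle\theta^*,x\rangle$. The student is $q_\theta(y\mid x)=\sigma(y\langle\theta,x\rangle)$, started at $\rho_0\theta^*$ with $\rho_0\ge0$. The uniform student is the case $\rho_0=0$.

Let $\tau:[0,1]\to[0,1]$ be continuous and strictly increasing, with $\tau(1)=1$. Let $\gamma$ be continuous on $[0,1]$ and positive on $[0,1)$. Write $J^{(t)}$ for the population TAID loss with detached target. In rescaled time $s\in[0,1]$, training follows

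$$\theta'=-T\gamma(s)\nabla J^{(\tau(s))}.$$

By symmetry, $\theta=\rho\theta^*$. With $\xi\sim N(0,1)$,

$$\rho'=T\gamma(s)\,G(\rho,\tau(s)),\qquad G(\rho,t)=\mathbb E\big[|\xi|\,k_t(\rho|\xi|)\big],$$

where $k_t(m)=\sigma(-m)-\sigma(-(1-t)m-t\lambda)$. Since $G(0,t)\ge0$, we have $\rho\ge0$ throughout. The function $G(\cdot,1)$ is strictly decreasing. Its unique zero $\rho_{\rm KD}$ is the solution of ordinary distillation.

### B.2 Formal theoretical statements

Let $L(a)=\int_0^\infty m\,\sigma(-m-a)\,dm$, so that $L(0)=\pi^2/12$ and $L(a)\le e^{-a}$. Define

$$\Delta(t)=\frac{\pi^2}{12}-\frac{L(t\lambda)}{(1-t)^2},\qquad B(v)=\int_v^1\gamma(s)\Delta(\tau(s))\,ds\in[-\infty,\infty).$$

**Theorem B.1.** *As $T\to\infty$,*

$$\frac{\rho(1)^3}T\to3\sqrt{2/\pi}\ \max_{0\le v\le1}B(v).$$

*If $B(v)<0$ for all $v<1$, then $\rho(1)\to\rho_{\rm KD}$.*

When the maximum is positive, the minority label ends with probability $\exp(-\Theta(T^{1/3}))$ in almost every context.

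**Corollary B.2.** *If $\int_0^1\gamma/(1-\tau)^2=\infty$, then $\rho(1)\to\rho_{\rm KD}$ for every $\lambda$. Otherwise $\rho(1)=\Theta(T^{1/3})$ for all large $\lambda$. For $\gamma(s)=\cos^2(\pi s/2)$ and $\tau$ linear from $t_{\rm start}$, this growth occurs whenever*

$$6e^{-t_{\rm start}\lambda}<(1-t_{\rm start})^3\lambda.$$

For $t_{\rm start}=0.4$ and $\lambda=\log99$, the left side is below $0.96$ and the right side exceeds $0.99$.

### B.3 Proofs

*Proof of Theorem B.1.* Put $Y=\rho^3/(3\sqrt{2/\pi}\,T)$. The substitution $m=\rho|\xi|$ gives $Y'=\gamma\,I(\rho,\tau)$, where $I(0,t)=0$ and

$$I(\rho,t)=\int_0^\infty m\,e^{-m^2/(2\rho^2)}k_t(m)\,dm.$$

For $t<1$ we have $\int_0^\infty m\,k_t(m)\,dm=\Delta(t)$. Moreover, $k_t\ge0$ on $[0,\lambda]$ and $k_t\le0$ on $[\lambda,\infty)$. The Gaussian factor decreases in $m$, so

$$I(\rho,t)\ge e^{-\lambda^2/(2\rho^2)}\Delta(t).\tag{6}$$

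In the other direction, for $\rho\ge K>0$,

$$I(\rho,t)\le\Delta_K(t):=\frac{\pi^2}{12}-\int_0^\infty m\,e^{-m^2/(2K^2)}\sigma(-(1-t)m-t\lambda)\,dm.$$

Each $\Delta_K$ is continuous on $[0,1]$. As $K\to\infty$, it decreases to $\Delta$, where $\Delta(1)=-\infty$.

*Upper bound.* Fix $K>\rho_0$. If $\rho(s)>K$, let $v<s$ be the last earlier time at which $\rho=K$. Then

$$0<Y(s)-Y(v)\le\int_v^s\gamma\,\Delta_K(\tau).\tag{7}$$

Since $Y(v)=O(1/T)$, we obtain $\limsup Y(1)\le\max B_K$, where $B_K(v)=\int_v^1\gamma\Delta_K(\tau)$. The continuous functions $B_K$ decrease to $B$. On any compact set, their maxima therefore decrease to the maximum of $B$. Hence $\limsup Y(1)\le\max B$.

*Lower bound.* The function $\Delta$ is analytic on a neighborhood of $[0,1)$ and tends to $-\infty$ at $1$, so it has finitely many zeros in $[0,1)$. Fix $v$, and split $[v,1]$ at the zeros of $\Delta\circ\tau$.

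On a piece where $\Delta(\tau)<0$, inequality (6) gives $Y'\ge\gamma\Delta(\tau)$.

On a piece $(a,b)$ where $\Delta(\tau)>0$, we have $G(\rho,\tau)>0$ for all $\rho\ge0$, by (6) and because $\tau>0$. So $\rho$ increases there. For $s\in(a,b)$ and any $K$, the product $\gamma G$ has a positive lower bound for $\rho\in[0,K]$ and times in $[(a+s)/2,s]$. Hence $\rho(s)\to\infty$ as $T\to\infty$. By (6) and Fatou's lemma,

$$\liminf\,(Y(b)-Y(a))\ge\int_a^b\gamma\Delta(\tau).$$

Summing over the pieces and using $Y(v)\ge0$ gives $\liminf Y(1)\ge B(v)$. This proves the limit.

*Recovery.* Suppose $B<0$ on $[0,1)$. Choose $K>\rho_0$ and $s_1<1$ with $\Delta_K(\tau)<0$ on $[s_1,1]$. Enlarge $K$ so that $B_K<0$ on $[0,s_1]$. Then there is $s_2\in(s_1,1)$ such that $\int_v^s\gamma\Delta_K(\tau)<0$ whenever $s\ge s_2$ and $v<s$. By (7), $\rho\le K$ on $[s_2,1]$ for every $T$.

Fix $\delta>0$. As $s\to1$, $G(\cdot,\tau(s))\to G(\cdot,1)$ uniformly on $[0,K]$. So on some interval $[s_3,1]\subseteq[s_2,1]$, the drift $G$ points toward $\rho_{\rm KD}$, with magnitude bounded below, whenever $|\rho-\rho_{\rm KD}|\ge\delta$. Since $T\int_{s_3}^1\gamma\to\infty$, we get $|\rho(1)-\rho_{\rm KD}|\le\delta$ for large $T$. ∎

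*Proof of Corollary B.2.* If the integral diverges, then $L(\tau\lambda)\ge L(\lambda)>0$ gives $B=-\infty$ on $[0,1)$. If it converges, dominated convergence gives $B(0)\to\frac{\pi^2}{12}\int_0^1\gamma>0$ as $\lambda\to\infty$. For the cosine profile, use $\gamma(s)\le\pi^2(1-s)^2/4$ and $L(a)\le e^{-a}$ to obtain

$$B(0)\ge\frac{\pi^2}{24}-\frac{\pi^2e^{-t_{\rm start}\lambda}}{4(1-t_{\rm start})^3\lambda}.$$

Theorem B.1 now gives all three claims. ∎

## C Proof of Proposition 6.1

**Parallel prediction.** Patterns are subcubes. Counting the violated coordinates gives a valid $u_F$ with maximum at most $m$. For $F=\{0^m\}$, any valid $u_F$ has $u_F(1^m)=\sum_iu_F(e_i)\ge m$.

**Softmax bottleneck.** If the complement of every token were a pattern, $\mathcal H$ would contain every indicator. So there is a minimal nonempty non-pattern $S$, and $|S|\ge k+1$.

By Farkas' lemma, there is $c\perp\mathcal H$ with $c\le0$ off $S$ and $\sum_{S^c}c=-1$. Constants lie in $\mathcal H$, so $\sum_Sc=1$. Choose $y\in S$ with $c(y)\le1/|S|$, and let $u=u_{S\setminus\{y\}}$. Then

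$$0=\langle c,u\rangle\le c(y)u(y)-1\le W/|S|-1.$$

**Linear probe.** Suppose $\psi(x_0)=\sum_{i=1}^dc_i\psi(x_i)$ for distinct $x_1,\dots,x_d$. We claim that $W\ge\sum_i|c_i|$. Choose $\theta_1$ with $\langle\theta_1,\psi(x_i)\rangle=\mathrm{sign}\,c_i$, set the other $\theta_y$ to zero, and let $F$ be the resulting pattern. The function $v(x)=u_F(x,2)-u_F(x,1)$ is linear in $\psi(x)$. It satisfies $|v|\le W$ and $c_iv(x_i)\ge|c_i|$. Evaluating it at $x_0$ proves the claim.

Among any $d+1$ features, let $x_0$ have the smallest absolute coefficient in their linear dependence. All coefficients are nonzero, so the claim gives $W\ge d$.

Next, take the quotient by the span of $d-2$ features. The other $n=M-d+2$ features become pairwise independent vectors in a plane. Use a pair with the largest absolute determinant as the basis $e_1,e_2$. All $n$ vectors then lie in $[-1,1]^2$.

Their lines meet the boundary of this square, of length $8$, in $2n$ points. Hence two of the vectors $a,b$, after sign changes, satisfy

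$$\big\|\,a/\|a\|_\infty-b/\|b\|_\infty\big\|_1\le4/n.$$

This gives $|\det(a,b)|\le4\|a\|_\infty/n$. One of the $e_i$ has $|\det(a,e_i)|=\|a\|_\infty$. By Cramer's rule, the coefficient of $b$ in its expansion over $a,b$ has absolute value at least $n/4$. Lifting this expansion to $\mathbb R^d$ and applying the claim gives $W\ge n/4$. Therefore $5W\ge d+n=M+2$. ∎
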